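\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tX}{\tilde X}
\newcommand{\tx}{\tilde x}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\leftline{\Large\bf Exponentially tall towers in the}
\smallskip
\leftline{\Large\bf information bottleneck iteration}
\bigskip
\bigskip\hrule\bigskip

Tishby, Pereira and Bialek showed that their generalization of the
Blahut--Arimoto algorithm descends the information bottleneck
functional, but gave no bound on its running time. We show that no
tower of exponentials whose height is polynomial in the size of the
input is such a bound. For every fixed rational $\beta>1$ and
$\epsilon>0$, and all large $n$, we construct in time polynomial in $n$
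a rational joint distribution with $|X|=O(n^2)$ and $|Y|=O(n)$ that has
the following property. Run the iteration in exact arithmetic, with two
codewords, from a uniformly random partition of $X$. Except with
probability $e^{-\Omega(n)}$, the code carries at most $\epsilon$ bits
about $Y$ for a number of steps given by a tower of twos of height
$3^n$. Later the same run reaches and keeps $1-\epsilon$ bits, almost
the most that two codewords can carry. The proof embeds a counter in
the joint distribution. Each tick of the counter is an exact tie between
the two codewords, and each tie exponentiates the delay.

\section{Introduction}

The information bottleneck method \cite{TPB} compresses a signal $X$
into a code $\tX$ that stays informative about a second variable $Y$.
Its practical appeal comes largely from a simple iteration, modeled on
the Blahut--Arimoto algorithm, in which no step makes the objective
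worse. The problem is not convex, so a run may end at a poor solution.
Our concern is with the runs that end well. How long can they take to
produce anything of value?

Two kinds of obstacle appear in the literature. Agmon, Benger,
Ordentlich and Tishby \cite{ABOT} found that the iteration slows down
near critical values of the tradeoff parameter $\beta$. Their analysis
is local, and concerns the final approach to a solution. Bruno and
Vaccaro \cite{BV} proved that the optimal value is NP-hard to compute,
even to an inverse polynomial additive error. Neither result prevents
the iteration from coming within a tenth of a bit of its own limiting
value in a modest number of steps. For related dynamics, explicit lower
bounds are known. They are exponential for $k$-means \cite{Vattani} and
for randomly started gradient descent \cite{Du}, and exponential or
doubly exponential for learning in potential games \cite{APPS}.

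We prove a much larger bound for the bottleneck iteration with two
codewords, in exact arithmetic, on sources built for a given rational
$\beta>1$. The delay is a tower of exponentials whose \emph{height} is
exponential in $|Y|$. It occurs with high probability from a random
start, and it separates a code that carries almost nothing about $Y$
from one that carries almost a full bit.

The mechanism is as follows. While the encoder rests near a hard
partition for $t$ steps, each symbol that prefers its own codeword
drives its probability of using the other one down to $e^{-\Omega(t)}$.
Suppose that at the next partition such a symbol is exactly indifferent.
Its small probability $y$ then grows only by $O(y^2)$ per step, so the
next rest lasts $e^{\Omega(t)}$ steps. We arrange for one symbol to be
brought back to exact indifference $3^n$ times.

Several ingredients have precedents. A chain of saddles, each of which
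lengthens the escape from the next, is the idea of \cite{Du}, and the
inertia of accumulated preferences drives the bounds of \cite{APPS}.
That a tie leads to a second order recurrence is familiar from the
capacity algorithm \cite{NTHW}. Our counter follows the pattern of the
Max-Cut instances on which every local search is exponentially long
\cite{MT,MS}. The work here is to give such a counter an exact tie, to
realize it in a joint distribution, and to make a random start find it.

\section{Alternating iterations}

All alphabets are finite. Mutual information is measured in bits, and
all other logarithms, including those in $D_{KL}$, are natural. We write
$\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$.

\subsection{A fixed distortion:\\ The Blahut--Arimoto algorithm}

Given a distortion $d(x,\tx)$, the algorithm of \cite{Blahut} repeats
\begin{equation}\label{BA}
p_t(\tx)=\sum_x p(x)p_t(\tx|x),\qquad
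p_{t+1}(\tx|x)\propto p_t(\tx)\,e^{-\beta d(x,\tx)} .
\end{equation}
The rate distortion Lagrangian is then within $O(1/t)$ of its minimum
after $t$ steps \cite{Boukris}. This is the kind of guarantee that one
would like to extend.

\subsection{A moving distortion:\\ The bottleneck iteration}

The iteration of \cite{TPB} uses Eq.~(\ref{BA}) with a distortion that
is recomputed at every step,
\begin{equation}\label{IB}
d_t(x,\tx)=D_{KL}[p(y|x)\,\|\,p_t(y|\tx)],\qquad
p_t(y|\tx)=\sum_x p(y|x)p_t(x|\tx),
\end{equation}
with the convention $e^{-\infty}=0$. It never increases
$\cL=I(X;\tX)-\beta I(\tX;Y)$. We take $\tX\in\{0,1\}$, and write $I_t$
for the value of $I(\tX;Y)$ under the encoder $p_t(\tx|x)$.

\begin{theorem}\label{main}
Fix a rational $\beta>1$, and fix $\epsilon>0$ and
$0<\gamma\le 1/2$. There is a $c>0$ such that for all large $n$ one can
compute, in time polynomial in $n$, a rational distribution $p(x,y)$
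with $|X|=O(n^2)$ and $|Y|=O(n)$ that has the following property. Let
the initial values $p_0(1|x)$ be independent copies of any random
variable $U\in[0,1]$ of mean $1/2$. With probability at least
$\Pr(|U-1/2|\ge\gamma)-e^{-cn}$, the exact iteration with two codewords
satisfies
\begin{align*}
I_t&\le\epsilon &&\text{for all } t\le\tow(3^n),\\
I_t&\ge 1-\epsilon &&\text{for all sufficiently large } t .
\end{align*}
\end{theorem}

The proof occupies Sections 3 and 4.

\medskip\noindent{\bf Comments:}
\begin{enumerate}
\item For a uniformly random partition, take $\gamma=1/2$. The failure
probability is then $e^{-cn}$, so polynomially many restarts do not
help. For $U$ uniform on $[0,1]$ it is at most $2\gamma+e^{-cn}$.
\item Every encoder with two codewords has
$\cL\ge(1-\beta)I(X;\tX)\ge1-\beta$. The run therefore ends within
$\beta\epsilon$ of the global minimum over such encoders. During the
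delay it has $\cL\ge-\beta\epsilon$.
\item The total decrease of $\cL$ is at most $\beta$. A rule that stops
when one step gains less than a tolerance will thus stop during the
delay, for any tolerance above $\beta/\tow(3^n)$.
\end{enumerate}

\section{Delay through ties:\\ A slow source}

\subsection{Types and labels}

Let $V$ and $Z$ be disjoint finite sets, of \emph{types} and
\emph{labels}, with a joint distribution $p(v,z)=m_vK(z|v)$. We call
$m_v$ and $p(z)$ \emph{masses}, and $p(v|z)$ the \emph{share} of $v$ in
$z$. We say that $v$ \emph{emits} $z$ if $K(z|v)>0$.

The source is obtained by dividing each type into equally likely
symbols $x$. Given a symbol of type $v$, the variable $Y$ equals $v$
with probability $1/\beta$, and otherwise is a label drawn from
$K(\cdot|v)$. For any encoder put
\[
e_v=\Pr(\tX=1|v),\qquad w=\sum_v m_ve_v,\qquad s_z=\sum_v p(v|z)e_v .
\]
With $\logit s=\ln\frac{s}{1-s}$ and $h=\beta-1$, define
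\[
u_v=\logit e_v,\qquad r_z=\logit s_z-\logit w,\qquad
g_v=\sum_zK(z|v)r_z .
\]

\begin{lemma}\label{add}
On such a source the iteration is
\begin{equation}\label{rec}
u_v(t+1)=u_v(t)+h\,g_v(t).
\end{equation}
This map is $(2\beta-1)$-Lipschitz in the maximum norm on $u$, and
$g_v$ is a nondecreasing function of $e_v$. A type with $e_v=1$ keeps
that value, and the statements then hold for the other coordinates.
\end{lemma}

\begin{proof}
By Bayes' rule, $\ln[p(y|1)/p(y|0)]$ equals $u_v-\logit w$ at $y=v$ and
$r_z$ at $y=z$. The new log odds of every symbol of type $v$ are
therefore $\logit w+(u_v-\logit w)+hg_v$. If $e_v=1$, the distortion to
codeword $0$ is infinite.

For an average $s=\sum_v a_ve_v$, the derivatives of $\logit s$ with
respect to the $u_v$ are nonnegative, and their sum is
$\sum_va_ve_v(1-e_v)/[s(1-s)]\le1$ by concavity. This gives the
Lipschitz constant $1+2h$. Finally, $m_vg_v$ is the derivative with
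respect to $e_v$ of $(\ln2)I(\tX;Z)$, which is convex in the encoder.
\end{proof}

We shall often use that $r_z$ has the sign of $s_z-w$, with
\begin{equation}\label{ratio}
|r_z|\ge\max\{|\ln(s_z/w)|,\ 4|s_z-w|\}.
\end{equation}
Also $r_z\ge\ln(s_z/w)-1$ if $w\le0.6$, and $r_z\le\ln(s_z/w)+1$ if
$s_z\le0.6$.

The parameters are chosen in the following order. First fix a rational
$0<\alpha\le\gamma/1000$. Then take a rational $\delta>0$ sufficiently
small in terms of $\alpha,\beta,\gamma,\epsilon$, and put
$L=\ln(1/\delta)$. Finally take $n$ sufficiently large in terms of all
of these. From now on, constants in $O(\cdot)$ and $\Omega(\cdot)$
depend on neither $\delta$ nor $n$.

\subsection{A counter with a tied clock}

The counter has $6n+1$ spins $\sigma_v=\pm1$. Level $0$ consists of one
spin, the \emph{clock}, with index $0$. For $1\le i\le n$, level $i$
consists of the spins $(i,1),\dots,(i,6)$. Write $i^-$ and $i^+$ for the
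first and last spin of level $i$; for $i=0$ both are the clock. Let
$R=n^2$, and define ranks and weights by
\[
\rho(0)=1,\qquad\rho(i,j)=6i+2-j,\qquad c_v=R^{4\rho(v)} .
\]
For $1\le i\le n$ put
\[
P_i=\sigma_{i,1}-\sigma_{i,3}+\sigma_{i,5},\qquad
Q_i=\sigma_{i,2}-\sigma_{i,4}+\sigma_{i,6},
\]
and put $P_{n+1}=1$, $Q_{n+1}=-1$. Let
$f_v=\partial F/\partial\sigma_v$, where $F$ is the polynomial
\[
F=\sum_{i=1}^n\sum_{j=2}^6c_{i,j}\sigma_{i,j-1}\sigma_{i,j}
+\sum_{i=0}^n\bigl(c_{i^-}\sigma_{i^-}P_{i+1}+\sigma_{i^+}Q_{i+1}\bigr)
+\frac12\sum_vW_{vv}\sigma_v^2 .
\]
For $v=(i,j)$ the coefficient $W_{vv}$ is $c_v/2$ if $j$ is odd,
$c_v-c_{i,j+1}$ if $j=2,4$, and $c_v-1$ if $j=6$. For the clock it is
$c_0-1$. Let $W$ be the Hessian of $F$. Each row of $W$ has $O(1)$
nonzero entries, and
\begin{equation}\label{Wbound}
c_v/2\le W_{vv}\le c_v,\qquad |W_{vv'}|\le\min(c_v,c_{v'}).
\end{equation}

A \emph{sweep} of level $0$ flips the clock. A sweep of level $i\ge1$
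flips $(i,1),\dots,(i,6)$ in order, and performs a sweep of level $i-1$
immediately after each of the flips of $(i,1)$, $(i,3)$ and $(i,5)$. We
perform one sweep of level $n$, starting with all spins at $-1$. It
makes $4\cdot3^n-3$ flips, of which $3^n$ are flips of the clock. It
ends with the only flip of $n^+$, after which all spins are $+1$.

\begin{lemma}\label{counter}
In every state of this sweep, the last included, $\sigma_vf_v\ge1$ for
every spin other than the one that flips next. The spin that flips next
has $f_v=0$ if it is the clock, and $\sigma_vf_v\le-1$ otherwise.
\end{lemma}

\begin{proof}
Call a level \emph{busy} if a sweep of it has been called and is not yet
complete. The busy levels form an interval ending at $n$, which is empty
in the last state. Along the sweep $P_i$ and $Q_i$ take only the values
$\pm1$. The flips in odd positions reverse $P_i$, and those in even
positions reverse $Q_i$.

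Consequently, if level $i$ is not busy, all its spins equal $P_{i+1}$.
If it is busy, it consists of a possibly empty segment equal to
$P_{i+1}$, followed by a nonempty segment equal to $-P_{i+1}=Q_{i+1}$.
Call the first spin of the second segment the \emph{front}. The next
spin to flip is the front of the lowest busy level. All other fronts are
in even positions.

A spin that is not a front agrees with its predecessor, where the
predecessor of $i^-$ is $P_{i+1}$. Hence
$\sigma_vf_v\ge c_v+W_{vv}-2c_v/R^4-2\ge1$. A front in an odd position
has $\sigma_vf_v\le-c_v+c_v/2+2c_v/R^4\le-1$.

A front $(i,j)$ with $j$ even disagrees with its predecessor and agrees
with its successor, where the successor of $i^+$ is $Q_{i+1}$. These two
terms cancel $W_{vv}$ exactly. Checking $j=2,4,6$ shows that what
remains is $\sigma_vf_v=-P_i\,\sigma_{(i-1)^+}$. This is $+1$ if level
$i-1$ is busy and $-1$ otherwise. When the clock is a front,
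$\sigma_0f_0=(c_0-1)-c_0+1=0$.
\end{proof}

We next turn the spins into types, with $\sigma=2e-1$. A shared label
can only make two types attract each other. Repulsion has to come from
the term $-\logit w$, which couples every pair. We cancel this coupling
with labels that the types have in common, and we do so incompletely
where repulsion is wanted.

\begin{lemma}\label{embed}
Let $z_n$ be a label of mass $\mu=\alpha^2\delta$. There are a set $Z_*$
of $O(n)$ further labels, of total mass at most $\mu$, and distributions
$K(\cdot|v)$ on $Z_*\cup\{z_n\}$, one for each spin, such that the clock
emits a single label and the following holds. For $\lambda>0$ put
$m_v=\lambda R^{2\rho(v)}$. There are offsets $\zeta_z$ for which the
affine functions
\[
\Delta_z(e)=\zeta_z+\sum_vm_ve_v\left(\frac{K(z|v)}{p(z)}-1\right)
\]
satisfy, for every spin $v$,
\begin{equation}\label{field}
\sum_zK(z|v)\Delta_z(e)=\tfrac12\lambda R^{1-2\rho(v)}f_v(2e-1).
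\end{equation}
Moreover $\Delta_{z_n}\le-\lambda$ if $e_{n^+}=0$, and
$\Delta_{z_n}\ge\lambda$ if all $e_v=1$. The numbers $m_v$,
$m_vK(z|v)/p(z)$ and $|\zeta_z|$ are at most $\lambda R^{O(n)}$.
\end{lemma}

\begin{proof}
Put $J_{vv'}=R^{1-2\rho(v)-2\rho(v')}W_{vv'}$. The ranks are distinct,
so Eq.~(\ref{Wbound}) gives $R/2\le J_{vv}\le R$, and
$|J_{vv'}|\le1/R$ for $v\ne v'$. We choose labels so that
\begin{equation}\label{gram}
\sum_z\frac{K(z|v)K(z|v')}{p(z)}=1+J_{vv'}\qquad\text{for all }v,v'.
\end{equation}

Take a label $\omega_0$ of mass $\mu_0=1/(1+J_{00})$, emitted by each
$v$ with probability $\mu_0(1+J_{v0})$. The clock emits only this label,
and its row of Eq.~(\ref{gram}) is now correct. Let each spin of level
$n$ emit $z_n$ with probability $2\mu$. For distinct $v,v'$ other than
the clock, the amount still missing from Eq.~(\ref{gram}) is
$1-\mu_0+b_{vv'}$, where
\[
b_{vv'}=J_{vv'}-\mu_0(J_{v0}+J_{v'0}+J_{v0}J_{v'0})
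-4\mu\,\mathbf 1[v,v'\text{ in level }n].
\]
Only $O(n)$ of these numbers are nonzero. Summing over unordered pairs,
$b:=\sum|b_{vv'}|\le O(n/R)+60\mu\le1/2$.

Let $\kappa>0$ be small. For each pair with $b_{vv'}\ne0$ take two
labels, each of mass $2\kappa^2/|b_{vv'}|$. The spin $v$ emits them with
probabilities $(2\kappa,0)$. The spin $v'$ does the same if
$b_{vv'}>0$, and uses $(0,2\kappa)$ otherwise. All other spins except
the clock use $(\kappa,\kappa)$. These two labels contribute $|b_{vv'}|$
to every pair of distinct spins other than the clock, and an additional
$b_{vv'}$ to the pair $v,v'$. Take one more label, of mass
$\kappa^2/(1-\mu_0-b)$, emitted with probability $\kappa$ by all spins
except the clock. All entries off the diagonal are now correct.

The $b_{vv'}$ are rationals with denominators at most $R^{O(n)}$. We can
therefore take $\kappa=R^{-O(n)}$ so that the labels of the last
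paragraph have total mass at most $1/R$, and total probability at most
$1/R$ under each $K(\cdot|v)$. Each spin $v\neq0$ then has probability
at least $1/2$ left to assign, and at least $R/3$ is missing from its
diagonal entry. Assign the remaining probability to a private label
$\omega_v$, whose mass is chosen to make that entry correct. This mass
is at most $3/R$. So Eq.~(\ref{gram}) holds, the new labels have total
mass $O(n/R)\le\mu$, and each has mass at least $R^{-O(n)}$.

By Eq.~(\ref{gram}), both sides of Eq.~(\ref{field}) have linear part
$\lambda R^{1-2\rho(v)}(We)_v$. Set
$\zeta_{z_n}=m_{n^+}/2-\sum_jm_{(n,j)}$. Choose $\zeta_{\omega_0}$, and
then each $\zeta_{\omega_v}$, to match the constant terms, and let the
other offsets vanish. The size bounds follow. Finally,
\[
\Delta_{z_n}=\frac{m_{n^+}}2-\sum_{v\text{ in level }n}m_v(1-e_v)
-\sum_{v\text{ below level }n}m_ve_v .
\]
The last sum is at most $m_{n^+}/4$, and $m_{n^+}\ge4\lambda$.
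\end{proof}

We fix $\lambda=R^{-Cn}$, with $C$ a sufficiently large integer
constant. The total mass of the counter, its total share in any label,
and all $|\zeta_z|$ are then at most $\delta^2$.

\subsection{The joint distribution}

The distribution has two \emph{arms} and two \emph{anchor} types, $S$
and $N$. An arm has one heavy label $a$. Its \emph{light labels} are
those of $Z_*$ together with $z_1,\dots,z_n$, where
$p(z_k)=2^{k-n}\alpha^2\delta$. Their total mass is at most
$3\alpha^2\delta$. The types of an arm are the following.
\begin{itemize}
\item For $k\le n$, the type $C_k$ emits only $z_k$, and has share
$\alpha$ in it.
\item For $k<n$, the type $E_k$ has share $3\delta/4$ in $z_{k+1}$. The
type $E_{n-1}$ also has this share in every label of $Z_*$. These shares
account for half the mass of $E_k$, and the other half lies on $z_k$.
\item The type $E_n$ has mass $2\delta$. It emits $z_n$ with probability
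$\varphi=\alpha^3/2$, and $a$ otherwise.
\item The counter types are those of Lemma~\ref{embed}.
\item The heavy type $A$ emits only $a$.
\end{itemize}
All of these except $A$ are called \emph{light types}. The second arm is
a disjoint copy of the first, and is marked by primes. Put
\[
w_k=\delta+\sum_{j<k}(m_{C_j}+m_{E_j}),\qquad 1\le k\le n.
\]

The anchor $S$ has mass $\delta$. It puts mass $\delta/8$ on each of $a$
and $a'$, has share $\theta_z$ in each light label $z$, and puts the
rest of its mass on a private label $z_S$. In both arms
\begin{align*}
\theta_{z_k}&=w_k-3\delta/4 &&(1<k<n),\\
\theta_z&=w_n-3\delta/4+\zeta_z &&(z\in Z_*\cup\{z_n\}).
\end{align*}
The arms differ only at their first labels, where $\theta_{z_1}=\delta$
and $\theta_{z_1'}=\delta/4$.

The anchor $N$ takes the remaining share of every light label, and puts
mass $6\alpha\delta$ on a private label $z_N$. The types $A$ and $A'$
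divide the remaining probability equally. The type $S$ is a single
symbol of $X$, and every other type is divided into $n$ symbols. The
resulting source is rational, has the sizes claimed in
Theorem~\ref{main}, and is computable in polynomial time.

The share of $E_k$ in $z_k$ is at most $3\delta$ for $k<n$, and is
$\alpha$ for $k=n$. The following bounds are then immediate.
\begin{itemize}
\item In every light label, $N$ has share at least $1-3\alpha$. Except
at $z_1$, we have $0.24\delta\le\theta_z\le0.27\delta$.
\item The light types of one arm, without $E_n$, have total mass at most
$0.01\delta$. All types other than $A,A'$ have total mass at most
$6\delta$.
\item In $a$, the share of $S$ lies in $[0.25\delta,0.26\delta]$, that
of $E_n$ lies in $[3.9\delta,4.1\delta]$, and that of $A$ is at least
$1-5\delta$.
\item $K(z_S|S)\ge0.74$ and $K(z_N|N)\ge1-\alpha$. The type $S$ emits a
light label with probability at most $\delta$.
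\end{itemize}

Call a state \emph{anchored} if $1-e_S\le\delta^2$, $e_N\le\delta^2$ and
$w\le0.6$. In such a state $w\ge0.99\delta$. Every label of an arm has
$s_z\ge\delta/5$, and hence $r_z\ge-L-O(1)$. Every light label has
$s_z\le1/2$, and hence $r_z\le L+O(1)$. Since $r_{z_S}\ge2L-1$ and
$r_{z_N}\le-L+1$, we obtain
\begin{equation}\label{anchor}
g_S\ge1,\qquad g_N\le-1\qquad\text{in every anchored state.}
\end{equation}

\subsection{The route}

Let $\cD$ be the set of $e\in[0,1]^V$ for which $1-e_S$, $e_N$, $e_A$
and $e_{A'}$ are at most $\delta^2$. This set is convex and its states
are anchored. On $\cD$, the number $w$ and the $s_z$ of both arms lie in
$[\delta/5,1/2]$. Therefore, for $v\ne S,N$,
\begin{equation}\label{lip}
|hg_v|\le\delta^{-2},\qquad
|hg_v(e)-hg_v(e')|\le\delta^{-2}\|e-e'\|_\infty\qquad\text{on }\cD .
\end{equation}

A \emph{corner} is a point $\pi\in\{0,1\}^V\cap\cD$. Relative to $\pi$,
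the \emph{depth} of a type is $(2\pi_v-1)u_v$ and its \emph{pull} is
$(2\pi_v-1)hg_v$. By Eq.~(\ref{rec}), each step adds the pull to the
depth. A type of depth $D$ has $|e_v-\pi_v|\le e^{-D}$. The depth of a
state is the least depth of its types.

Consider a move from $\pi$ to a corner that differs from it in one type
$v$. We call the move \emph{$M$-regular} if every type other than
$v,S,N$ has pull at least $1/M$ at $\pi$, and one of the following
holds.
\begin{itemize}
\item \emph{Push}: the pull of $v$ at $\pi$ is at most $-1/M$.
\item \emph{Tie}: the pull of $v$ is zero at $\pi$, and is at most
$-y/M$ at distance $y$ from $\pi$ along the edge between the corners.
\end{itemize}
The bound $-y/M$ holds along the edge of a push as well, by the
monotonicity in Lemma~\ref{add}.

The \emph{route} starts at the corner $\pi^0$ where only $S$ uses
codeword $1$, and all its moves are in the first arm. Its first part
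flips $C_1,E_1,\dots,C_{n-1},E_{n-1}$. Its second part performs the
sweep of the counter and then flips $C_n$.

\begin{lemma}\label{route}
The moves of the first part are $\delta^{-2}$-regular, and are
alternately ties and pushes. The moves of the second part are
$2^{n^2}$-regular. Among them, the $3^n$ flips of the clock are ties and
the others are pushes.
\end{lemma}

\begin{proof}
At every corner of the route $\delta\le w\le1.01\delta$, and all labels
of the arms have $r_z\ge-3$. Call a label of an arm \emph{cold} if it is
not $z_1$ and if $S$ is its only emitter in codeword $1$. A cold label
has $s_z\le0.27\delta$, so $r_z\le-1$. A type that emits only cold
labels thus has $g_v\le-1$. If $C_j$ is in codeword $1$, then
$r_{z_j}\ge L-O(1)$, so that $g_{C_j}\ge1$ and $g_{E_j}\ge1$.

In the first part these remarks cover all types, except $C_k$ and $E_k$
at the corner where $C_k$ is about to move. There $s_{z_k}=w_k=w$ by the
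choice of $\theta_{z_k}$, so $g_{C_k}=0$ and $g_{E_k}\le-1/2$. Along the
edge $s_{z_k}-w=(\alpha-m_{C_k})y\ge\alpha y/2$. By Eq.~(\ref{ratio})
the move is a tie.

In the second part the remarks cover all types except the counter,
$C_n$ and $E_n$. At each corner before the flip of $C_n$ we have
$s_z-w=\Delta_z(e)$ for $z\in Z_*\cup\{z_n\}$. Both $s_z$ and $w$ are
within $\lambda R^{O(n)}$ of $w_n$. Expanding the logit at $w_n$ and
using Eq.~(\ref{field}), we find for each counter type
\[
\left|\,g_v-\frac{\lambda R^{1-2\rho(v)}f_v}{2w_n(1-w_n)}\right|
\le\lambda^2R^{O(n)} .
\]
The exponent in the error does not depend on $C$. So for $C$ large,
whenever $|f_v|\ge1$, the number $g_v$ has the sign of $f_v$ and
$|hg_v|\ge2^{-n^2}$.

The clock needs no expansion, because it emits a single label. Its $g_0$
has exactly the sign of $\Delta_{\omega_0}=\lambda f_0/(2R)$. This
vanishes when the clock is about to flip, and has slope
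$\lambda W_{00}/R\ge\lambda$ as a function of $e_0$.
Lemma~\ref{counter} and Eq.~(\ref{ratio}) now give the claims for the
counter. The bounds on $\Delta_{z_n}$ in Lemma~\ref{embed} give them for
$C_n$. Finally $g_{E_n}\le-1/2$, since $a$ is cold and $|r_{z_n}|\le1$.
\end{proof}

\section{The structure of the trajectory}

\subsection{From a random start to the first corner}

The good code separates $A$ from $A'$, and any difference between these
two types is at first amplified quickly. The second arm is there to
prevent such a difference from arising until both types have been driven
into the same codeword. We begin with an idealized start.

\begin{lemma}\label{start}
Put $\xi=\delta^{100}$. Start from $e_S\ge1/2+\gamma$, with $e_v=1/2$
for all other types. There is a time $t_0\le\delta^{-2}$ such that
$e_A=e_{A'}$ up to time $t_0$, and $\|e(t_0)-\pi^0\|_\infty\le\xi$.
\end{lemma}

\begin{proof}
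\emph{Symmetry.} Give index $k$ to $C_k$, $E_k$ and $z_k$, index $n$ to
the counter and $Z_*$, and index $n+1$ to $A$ and $a$. A type of index
$k$ emits only labels of index $k$ or $k+1$. The shares in the two arms
agree at all labels of index above $1$. By induction, at time $t$
corresponding types of index above $t$ have equal values. As
$n>\delta^{-2}+1$, we have $e_A=e_{A'}$ and $s_a=s_{a'}$ for all
$t\le\delta^{-2}$.

It follows that $|w-e_A|\le6\delta$ and $|s_a-e_A|\le5\delta$. While
$e_A\in[0.45,0.55]$ this gives $|r_a|\le55\delta$. Hence
$|u_A|=O(\sqrt\delta)$ up to the time
$t_1=\lfloor\delta^{-1/2}\rfloor$. For $t\le t_1$ write $d_v=u_v-u_A$
and $\ell_z=\logit s_z-u_A$. Then
\begin{equation}\label{rel}
d_v(t+1)=d_v(t)+h\Bigl(\sum_zK(z|v)\ell_z-\ell_a\Bigr),\qquad
|\ell_a|\le25\delta .
\end{equation}

\emph{The anchor $S$.} Initially $u_S\ge4\gamma$. While this holds and
$t\le t_1$, the light labels have $s_z\ge\delta/10$, so
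\[
g_S\ge0.74u_S-O(\sqrt\delta)-O(\delta L)\ge u_S/2 .
\]
Thus $u_S$ grows geometrically, and $1-e_S\le\xi^2$ at time $t_1$.

Since $\ell_z\ge\min_vd_v$, Eq.~(\ref{rel}) gives
$\min_vd_v(t)\ge-25\delta(\beta^t-1)$. Up to the time
$t_2=\lfloor L/(2\ln\beta)\rfloor<t_1$ this is at least
$-25\sqrt\delta$. The shares in $a$ then give
\[
s_a-e_A\ge\tfrac14\delta\bigl(\gamma-O(\sqrt\delta)\bigr)
-O(\delta^{3/2})\ge\gamma\delta/5 ,
\]
so that $\ell_a\ge4\gamma\delta/5$ for $t\le t_2$.

\emph{The anchor $N$.} Put $B_t=-d_N(t)$. We prove by induction that,
for $t\le t_1$,
\begin{equation}\label{cone}
B_t\ge\gamma h\delta t/4,\qquad
d_v(t)\le30h\delta t\quad\text{for every light type }v .
\end{equation}
These bounds imply $e_v-e_A\le(30/\gamma)\min(B_t,1)$ for the light
types. Also $e_A-e_N\ge\min(B_t,1)/6$. For a light label it follows that
\[
s_z-e_A\le\delta+\Bigl(\frac{90\alpha}\gamma-\frac{1-3\alpha}6\Bigr)
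\min(B_t,1)\le\delta ,
\]
and so $\ell_z\le5\delta$. Equation~(\ref{rel}) now gives the second
bound of Eq.~(\ref{cone}) at time $t+1$. It also gives
\[
B_{t+1}\ge B_t+h\bigl((1-\alpha)B_t-5\alpha\delta+\ell_a\bigr)
\ge(1+h/4)B_t+\gamma h\delta/4 .
\]
For $t\le t_2$ the last inequality uses $\ell_a\ge4\gamma\delta/5$. For
$t>t_2$ it uses $\ell_a\ge-25\delta$ and
$B_t\ge\gamma h\delta t_2/4\ge60\delta$. This completes the induction,
and shows that $B_t$ grows geometrically.

\emph{The light types.} From some time $O(L)$ until $t_1$ we therefore
have $e_N\le\xi^2$. During this period the light labels have
$s_z\le0.01$ and $r_z\le-4$. Every light type then has
$g_v\le-4\varphi+55\delta\le-\varphi$. It enters the period with
$u_v\le O(\sqrt\delta)$, by Eq.~(\ref{cone}). So at time $t_1$ it has
$u_v\le-\Omega(\delta^{-1/2})$, and in particular $e_v\le\xi^2$.

\emph{The heavy types.} Suppose that at a time $t\in[t_1,\delta^{-2}]$
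we have $\xi<e_A\le0.55$, and that all types other than $A,A'$ are
within $\xi^2$ of $\pi^0$. This is true at $t_1$. The state is anchored,
so Eq.~(\ref{anchor}) applies. Every light label has
\[
s_z\le\delta+\xi^2<\delta(1-\xi^2)+\xi/2\le w .
\]
Since $w=\sum_zp(z)s_z$ and $s_a=s_{a'}\le0.6$, we also have
\[
w-s_a=\sum_{z\ne a,a'}p(z)(s_z-s_a)
\ge0.74\delta(0.4-\xi^2)-7\alpha\delta\ge\delta/4 .
\]
Thus every type moves toward $\pi^0$, and $u_A$ falls by at least
$h\delta$. The supposition persists until $e_A\le\xi$, which happens by
time $O(L/\delta)<\delta^{-2}$.
\end{proof}

\subsection{From one corner to the next}

\begin{lemma}\label{pass}
Let the move from $\pi$ to $\pi'$ be $M$-regular, with
$M\ge\delta^{-2}$, and let the state have depth at least $D$ relative to
$\pi$. For a tie, assume $D\ge20\ln M$ and put $D'=e^{D/2}$. For a push,
assume $D\ge M^{18}$ and put $D'=D/M^9$. Then after a finite number of
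steps, which is at least $D'$, the state has depth at least $D'$
relative to $\pi'$. It stays in $\cD$ meanwhile.
\end{lemma}

\begin{proof}
Count time from zero and measure depths relative to $\pi$. Let $v$ be
the moving type and $y_t=|e_v(t)-\pi_v|$. Let $T$ be the first time at
which $y_t>M^{-3}$.

Within distance $M^{-3}$ of $\pi$, every type other than $v$ has pull at
least $1/(2M)$, by regularity and Eqs.~(\ref{anchor}) and (\ref{lip}).
By induction these types have depth at least $D+t/(2M)$ for $t\le T$.
Let $\eta_t$ be their largest distance from $\pi$. Comparing the state
with the nearest point of the edge, we have, whenever the state is in
$\cD$,
\begin{equation}\label{drift}
\text{pull of }v\ \le\ -y_t/M+M\eta_t .
\end{equation}

Suppose that $T$ were infinite. Then $\sum_t\eta_t$ would converge, so
Eq.~(\ref{drift}) would bound the depth of $v$ from above. This would
bound $y_t$ away from zero, and Eq.~(\ref{drift}) would then send the
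depth to $-\infty$, a contradiction. So $T$ is finite. At time $T$ the
depth of $v$ is less than $3\ln M$.

For a push, $v$ loses depth at most $M$ per step, so
$T\ge\Theta:=D/(2M)$. For a tie, the pull of $v$ vanishes at $\pi$.
Until the depth of $v$ falls below $D-1$, the whole state is within
$e^{1-D}$ of $\pi$, and $v$ loses at most $Me^{1-D}$ per step. Hence
$T\ge\Theta:=e^{D-1}/M$. In both cases $\Theta\ge M^8$ and
$\Theta/M^7\ge D'$.

Now run for $\lfloor\Theta/(4M^2)\rfloor$ further steps. In $\cD$ no
type loses more than $M$ per step, so the types other than $v$ keep
depth at least $D+\Theta/(4M)$. In particular the state stays in $\cD$,
and $\eta_t\le M^{-6}$. By Eq.~(\ref{drift}), $y_t$ keeps increasing,
and $v$ loses depth at least $M^{-4}/2$ per step. Its final depth is at
most $3\ln M-\Theta/(10M^6)\le-\Theta/M^7$. All depths relative to
$\pi'$ are then at least $\Theta/M^7$.
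\end{proof}

\subsection{The whole run}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{The start.} The value $e_S(0)$ is one copy of $U$, and every other
$e_v(0)$ is an average of $n$ copies. By Hoeffding's inequality and a
union bound over the $O(n)$ types, except with probability $e^{-cn}$ we
have
\[
|u_v(0)|\le\delta\,(2\beta-1)^{-\delta^{-2}}\qquad
\text{for all }v\ne S .
\]
Here $c$ depends on $\delta$ but not on $n$. Assume this bound, and
assume that $|e_S(0)-1/2|\ge\gamma$. After renaming the codewords,
$e_S(0)\ge1/2+\gamma$.

Compare the run with that of Lemma~\ref{start}, for the same $e_S(0)$.
By Lemma~\ref{add} their log odds differ by at most $\delta$ up to time
$t_0$. So $|e_A-e_{A'}|\le\delta$ up to time $t_0$, and at that time the
state has depth at least $99L$ relative to $\pi^0$.

\emph{The first part of the route.} Apply Lemmas~\ref{route} and
\ref{pass} with $M=\delta^{-2}$. From depth $D\ge99L$, a tie gives depth
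$e^{D/2}\ge M^{18}$, and the following push leaves at least $e^{D/4}$.
Since $e^{D/4}/8\ge2^{D/8}$, the depth after these $n-1$ pairs of moves
is at least $\tow(n-1)$.

\emph{The second part.} Now take $M=2^{n^2}$. There are fewer than
$4\cdot3^n$ moves, so a run of consecutive pushes divides the guaranteed
depth by at most $\Lambda=M^{36\cdot3^n}$. For large $n$ we have
$\tow(n-1)\ge\Lambda^2$. From depth $D\ge\Lambda^2$, every push of such
a run meets the hypothesis of Lemma~\ref{pass}, and the run leaves depth
at least $\sqrt D$. The next tie raises this to
$D'=e^{\sqrt D/2}\ge D$, and
\[
\sqrt{D'}/8\ \ge\ 2^{\sqrt D/8}.
\]
The iteration thus follows the entire route. The depth guaranteed by the
last of the $3^n$ ties is at least $\tow(3^n)$, and that move alone takes
at least as many steps.

From time $t_0$ to the end of the route the state is in $\cD$. Hence
$|e_A-e_{A'}|\le\delta$, and $|w-e_A|\le7\delta$, for all
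$t\le\tow(3^n)$. With $H_2$ the binary entropy, data processing gives
\[
I_t\le I(\tX;V)=H_2(w)-\sum_vm_vH_2(e_v).
\]
The types $A,A'$ have total mass at least $1-6\delta$, and $H_2$ is
uniformly continuous. So $I_t\le\epsilon$ when $\delta$ is small enough.

\emph{The escape.} At the end of the route $e_{C_n}\ge1/2$, while
$1-e_S$, $e_N$ and all values in the second arm are at most $\delta^2$.
The bounds by $\delta^2$ persist forever. Indeed they imply $w\le0.6$,
so Eq.~(\ref{anchor}) holds. They also imply $s_z\le0.28\delta<w$ for
all labels of the second arm. At all later times, therefore,
\begin{equation}\label{end}
w\le3.02\delta+e_A/2,\qquad s_a\ge3.9\delta\,e_{E_n}+0.9\,e_A .
\end{equation}

Suppose that $e_A\le50\delta$ at all these times. Then $w\le30\delta$
and $r_a\ge-O(1)$. As long as $e_{C_n}\ge1/2$ we also have
$r_{z_n}\ge L-O(1)$, so $g_{C_n}\ge1$ and $g_{E_n}\ge1$. Hence
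$e_{E_n}\to1$. Eventually Eq.~(\ref{end}) gives $s_a\ge1.25w$, which
forces $u_A\to\infty$, a contradiction.

So $e_A>50\delta$ at some time. Whenever this holds, Eq.~(\ref{end})
gives $s_a\ge1.25w$ regardless of $e_{E_n}$, and $u_A$ gains at least
$h\ln1.25$. Thus $e_A\to1$. For large $t$, the codeword equals the
indicator of the event $Y\in\{A,a\}$ except with probability
$O(\delta)$. That event has probability $1/2-O(\delta)$. Fano's
inequality gives $I_t\ge1-\epsilon$ when $\delta$ is small enough.
\end{proof}

\subsection*{Further work}

The height $3^n$ is $2^{\Omega(|Y|)}$. Every regular move strictly
increases $I(\tX;Z)$, so a route cannot repeat a corner and has fewer
than $2^{|Y|}$ moves. Up to the constant in the exponent, the height is
thus the largest that this method can give. We have not proved an upper
bound for the iteration itself.

The construction uses exact equalities, so it says nothing about
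perturbed sources or rounded arithmetic. It also uses a fixed $\beta$
and two codewords. With more codewords, the same trajectory is obtained
by splitting one codeword into proportional copies, but that start is no
longer random. We leave open whether a delay of this size can occur from
a random start with many codewords, or under deterministic annealing.

\end{document}
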